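# Sparse Tensor Additive Regression: Minimax Rates and Global Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse tensor additive regression (STAR) explains a scalar response by smooth functions of the entries of a tensor, under sparsity and low-rank constraints. Its existing guarantee is local and requires bounded sparsity and rank. We determine the minimax rate of the model up to constants, for arbitrary dimensions, sparsity levels and CP rank. We also give a polynomial-time algorithm that converges geometrically from zero, with no condition on signal strength, under unknown dependent designs. The algorithm is minimax optimal for bounded sparsity. Over an explicit range of diverging sparsity, it is also minimax optimal for matrices and for tensors with a dominant mode. For balanced rank-one tensors of higher order, a polynomial improvement of its leading term would refute the tensor PCA conjecture.

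## 1 Introduction

Brain images and arrays of advertising impressions are covariates that arrive as tensors, and their effect on an outcome is often nonlinear. For such data, Hao et al. (2021) introduced the STAR model

$$
y=\mathcal T^*(X)+\epsilon,\qquad \mathcal T^*(X)=\mu+\sum_{j\in[p_1]\times\cdots\times[p_m]}f_j^*(X_j). \tag{1}
$$

Each component has smoothness $\kappa$, only $s_k$ indices of mode $k$ are active, and the tensors of spline coefficients have CP rank at most $R$. Write $S=\prod_k s_k$, $s=\max_k s_k$ and $p=\max_k p_k$.

The main theorem of Hao et al. bounds the error of penalized alternating minimization by a geometrically decaying term plus a statistical term. With $d_n$ splines, it gives the prediction rate $n^{-2\kappa/(2\kappa+1)}\log(pd_n)$. The theorem requires a start near the truth, tuning parameters that depend on the current distance to the truth, nonzero factor entries bounded away from zero, and bounded $R$ and $s$. Initialization and diverging sparsity were left open.

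One can instead flatten the tensor and fit a sparse additive model. Under suitable design conditions (Raskutti et al., 2012; Tan and Zhang, 2019), this gives the rate

$$
S\,n^{-2\kappa/(2\kappa+1)}+S\log(ep)/n. \tag{2}
$$

To our knowledge these are the best guarantees available for STAR. Neither shows any benefit from low rank.

In this paper we identify that benefit. Whenever it is below a constant, the minimax risk has the exact order

$$
\psi=S\Big(\frac{Rs}{nS}\Big)^{\frac{2\kappa}{2\kappa+1}}+\frac1n\sum_{k=1}^m s_k\log\frac{ep_k}{s_k}. \tag{3}
$$

In the nonparametric term, low rank therefore multiplies the sample size by the compression ratio $S/(Rs)$.

We also construct a polynomial-time algorithm. Started at zero, its error after the last iteration $T$ satisfies

$$
\mathbb E\,\mathcal E^{(T)}\lesssim\underbrace{\rho^T\mathcal E^{(0)}}_{\text{optimization error}}+\underbrace{S\Big(\frac{D}{nS}\Big)^{\frac{2\kappa}{2\kappa+1}}+S\Big(\frac{\sqrt{\log ep}}{n}\Big)^{\frac{4\kappa}{4\kappa+1}}+\frac{S\log ep}{n}}_{\text{statistical error}}.
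$$

Here $\rho<1$, and $D\lesssim R(\sqrt S+s)+R^3$ in general. If $s^2\ge S$, as is always the case for matrices, then $D\asymp Rs$. The middle statistical term shows that locating an active entry costs only the nonparametric testing rate, whereas (2) pays the estimation rate for each entry.

For example, take $\kappa=2$, bounded $R$, all $s_k=s$, and $n\ge S^{9/2}\log^5(ep)$. The rates are then as follows.

| Order | Flattening, (2) | Our algorithm | Minimax, (3) |
|---|---|---|---|
| $m=2$ | $s^2n^{-4/5}$ | $s^{6/5}n^{-4/5}$ | $s^{6/5}n^{-4/5}$ |
| $m=3$ | $s^3n^{-4/5}$ | $s^{9/5}n^{-4/5}$ | $s^{7/5}n^{-4/5}$ |

Under the tensor PCA conjecture, the exponent $9/5$ is the best possible in polynomial time.

### 1.1 Other related work

Zhou et al. (2024) prove upper and lower bounds for broadcasted tensor regression. That model uses the same rank-one tensors at every value of the covariate, whereas STAR lets them change. Liu et al. (2024) apply a Tucker decomposition to additive models with vector covariates and several responses. Ferrere et al. (2026) treat additive regression under unknown dependent designs, without sparsity or low rank. For sparse low-rank *linear* tensor regression, see Zhang et al. (2020) and Ahmed et al. (2020).

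Several ingredients of our method are known. Thresholding at an enlarged sparsity or rank to handle ill-conditioning goes back to Jain et al. (2014), and Jain et al. (2013) use fresh samples at each iteration. Screening a group by its excess energy appears in Ma et al. (2020) and Collier and Dalalyan (2019). Gram matrices of unfoldings are standard in tensor PCA (Richard and Montanari, 2014; Hopkins et al., 2015; Zhang and Xia, 2018). Our task is to combine these steps into a global contraction, free of extra logarithms, for localized bases and unknown dependence.

Our entropy bound adapts the coding argument of Kolmogorov and Tikhomirov (1959). Zhang and Kileel (2023) bound covering numbers of CP tensors. We derive the dimension-free version we need from classical VC theory.

### 1.2 Notations and structure

Let $\mathcal I=[p_1]\times\cdots\times[p_m]$. For a family $G=(g_j)_{j\in\mathcal I}$ of functions on $[0,1]$, put

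$$
\mathcal T_G(X)=\sum_j g_j(X_j),\qquad \|G\|^2=\sum_j\int_0^1g_j^2,\qquad G^\circ=G-\int_0^1G .
$$

We also view $G(x)$ as a tensor for each $x$. The norm $\|\cdot\|_2$ is the $L^2$ norm under the law of $X$. Set $\ell=\log(en)$ and $\nu=\min(\kappa,1)$. Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $m,\kappa$ and the quantities $r,L,L_1,A,\sigma$ introduced below.

Section 2 specifies the model, Section 3 gives the algorithm, and Section 4 states the theory. All proofs are in the appendix.

## 2 Sparse Tensor Additive Model

We observe $n$ independent copies of $(X,y)$ from (1), with $X\in[0,1]^{\mathcal I}$. Write $F^*=(f_j^*)$.

**Condition 1 (Function Class).** Let $\kappa>0$. Each $f_j^*$ and its first $\lceil\kappa\rceil-1$ derivatives are bounded by $L$. The last of these is Hölder with exponent $\kappa+1-\lceil\kappa\rceil$ and constant $L$. The components vanish outside a box $\mathcal S=\mathcal S_1\times\cdots\times\mathcal S_m$ with $|\mathcal S_k|=s_k\ge1$.

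Every tensor supported on $\mathcal S$ has CP rank at most $S/s$, so we take $1\le R\le S/s$. Fix an integer $r\ge\lceil\kappa\rceil-1$, and split $[0,1]$ into equal intervals $I_1,\dots,I_d$. We consider two classes of families satisfying Condition 1.

- The class $\mathcal F$ requires that $F^*(x)$ have CP rank at most $R$ for every $x$.
- The class $\mathcal F_d$ requires an approximant $\bar F$, supported on $\mathcal S$, with $\max_j\|f_j^*-\bar f_j\|_\infty\le L_1d^{-\kappa}$ and
$$
\bar F(x)=\sum_{l=0}^r q_{hl}(x)\,C_{hl}\qquad(x\in I_h). \tag{4}
$$
Here the $q_{hl}$ are polynomials of degree at most $r$, and the tensors $C_{hl}$ have CP rank at most $R$.

We fix $L_1\ge L$ large enough that $\mathcal F\subset\mathcal F_d$ for every $d$. This is possible by Lagrange interpolation at $r+1$ equispaced points of each interval.

**Remark.** Only $r+1$ B-splines of degree $r$ are nonzero on each interval. Hence $\mathcal F_d$ contains the model of Hao et al. with equispaced knots. Zhou et al. (2024) observed that this model depends on the number of splines. The class $\mathcal F$ is a version that does not.

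**Condition 2 (Design).** For some $A\ge1$, each $X_j$ has a density with values in $[A^{-1},A]$. Moreover, for all bounded measurable $G$,

$$
\operatorname{Var}\mathcal T_G(X)\ge A^{-1}\sum_j\operatorname{Var}g_j(X_j),\qquad
\mathbb E e^{\mathcal T_G(X)}\le\prod_j\big(\mathbb E e^{Ag_j(X_j)}\big)^{1/A}.
$$

Both inequalities hold for independent entries. They also hold for every Gaussian copula whose correlation matrix has spectrum in $[A^{-1},A]$, by Guo and Zhang (2022) and Chen et al. (2015, Theorem 1), respectively. Hao et al. state only the marginal bound. Their proofs, however, use a lower bound of the first type and combine sub-Gaussian norms as for independent entries.

Apply the second inequality to $tG$ and expand at $t=0$. This gives $\operatorname{Var}\mathcal T_G\le A\sum_j\operatorname{Var}g_j(X_j)$. With the density bounds, we obtain

$$
A^{-2}\|G^\circ\|^2\le\operatorname{Var}\mathcal T_G(X)\le A^2\|G^\circ\|^2. \tag{5}
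$$

**Condition 3 (Sub-Gaussian Noise).** The noise is independent of $X$, and $\mathbb Ee^{t\epsilon}\le e^{\sigma^2t^2/2}$ for all $t\in\mathbb R$.

## 3 Estimation

We work with functions rather than CP factors, since rescaling the factors against each other leaves the data distribution unchanged. To remove the intercept, we pair the observations. For a pair $(X,y),(X',y')$, let

$$
W_G=\frac{\mathcal T_G(X)-\mathcal T_G(X')}{\sqrt2},\qquad z=\frac{y-y'}{\sqrt2}=W_{F^*}+\tilde\epsilon .
$$

Then $W_G=W_{G^\circ}$ and $\mathbb EW_G^2=\operatorname{Var}\mathcal T_G$. The paired noise $\tilde\epsilon$ is independent of $(X,X')$ and obeys the bound in Condition 3.

Let $\phi_{h0},\dots,\phi_{hr}$ be the orthonormal Legendre polynomials on $I_h$, extended by zero. Let $\mathbb V$ consist of the functions $\sum c_{hl}\phi_{hl}$ with integral zero, and put $\mathbb H=\mathbb V^{\mathcal I}$. Our target in $\mathbb H$ is $B=\bar F^\circ$. Let $\mathcal C\subset\mathbb H$ be the polyhedron on which every component satisfies

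$$
\sqrt d\,|c_{h0}-c_{h'0}|\le3L_1(|h-h'|/d)^\nu,\qquad \sqrt d\,|c_{hl}|\le3L_1d^{-\nu}\quad(l\ge1).
$$

Since $|f_j^*(x)-f_j^*(x')|\le L|x-x'|^\nu$ and $\|f_j^*-\bar f_j\|_\infty\le L_1d^{-\nu}$, we have $B\in\mathcal C$.

Centering can destroy low rank, because $\int\bar F$ may have large rank. We avoid this by using a redundant system $(\varphi_a)$ of unit vectors in $\mathbb V$ with weights $w_a$. It consists of

- the functions $\phi_{hl}$ with $l\ge1$, each of weight $1$;
- the functions $(\phi_{h0}-\phi_{h'0})/\sqrt2$ with $h<h'$, each of weight $2/d$.

Write $G[a]=\int G\varphi_a\in\mathbb R^{\mathcal I}$. The identity $\sum_{h<h'}(e_h-e_{h'})(e_h-e_{h'})^\top=dI-\mathbf 1\mathbf 1^\top$ shows that $G\mapsto(\sqrt{w_a}G[a])_a$ is an isometry on $\mathbb H$. Hence, for $G\in\mathbb H$ and arbitrary tensors $C_a$,

$$
G=\sum_aw_aG[a]\varphi_a,\qquad \Big\|\sum_aw_aC_a\varphi_a\Big\|^2\le\sum_aw_a\|C_a\|_F^2,\qquad \sum_aw_a\le(r+1)d. \tag{6}
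$$

Each $B[a]=\bar F[a]$ involves at most two intervals. By (4), its CP rank is at most $R'=2(r+1)R$.

Given $G\in\mathbb H$ and $N$ pairs, define the *gradient step* $Y\in\mathbb H$ by

$$
\langle Y,H\rangle=\langle G,H\rangle+\frac1{A^2N}\sum_{i=1}^N(z_i-W_{G,i})W_{H,i}\qquad(H\in\mathbb H). \tag{7}
$$

The algorithm selects indices and subspaces using products of two independent gradient steps. Such products are unbiased whatever the covariance of the gradient noise.

**Algorithm 1 (Cross-Fitted Projected Gradient).**

*Input:* $d,s_1,\dots,s_m,R$, and a partition $\pi$ of the modes $[m]$ into groups. Set

$$
K=\lceil49m^2A^8\rceil,\quad \rho=1-A^{-4}/4,\quad T=\lceil3\ell/\log(1/\rho)\rceil,\quad G^{(0)}=0 .
$$

*For $t=1,\dots,T$:* compute five gradient steps $Y_1,\dots,Y_5$ from $G^{(t-1)}$. Each uses its own fresh batch of $N_t=\lfloor n/(40(T-t+1)^2)\rfloor$ pairs. Then do the following.

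1. **Screen.** Put $e_j=\int Y_{1,j}Y_{2,j}$. Score index $i$ of mode $k$ by the sum of the $S/s_k$ largest $e_j$ with $j_k=i$. Let $J_k$ contain the $\min(Ks_k,p_k)$ indices of highest score, and put $J=\prod_kJ_k$.
2. **Find subspaces.** For each $a$ and each group $\gamma\in\pi$, restrict $Y_3[a]$ and $Y_4[a]$ to $J$. Unfold them into matrices $M_3,M_4$ whose rows are indexed by the modes in $\gamma$. Let $P_{a\gamma}$ project onto the eigenvectors of $M_3M_4^\top+M_4M_3^\top$ with the $KR'$ largest eigenvalues, or onto all of them if there are fewer. Let $\Pi_a$ be restriction to $J$ followed by $\bigotimes_\gamma P_{a\gamma}$.
3. **Update.** Let $G^{(t)}$ be the projection of $\sum_aw_a\Pi_a(Y_5[a])\varphi_a$ onto $\mathcal C$.

*Output:* $\hat{\mathcal T}=\hat\mu+\mathcal T_{G^{(T)}}$, where $\hat\mu$ is the average of $y-\mathcal T_{G^{(T)}}(X)$ over $\lfloor n/4\rfloor$ unused observations.

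The iterations use $10\sum_tN_t<n/2$ observations. They involve only sorting, eigendecompositions and convex quadratic programs, so the running time is polynomial in $n$, $d$ and $|\mathcal I|$. We have not optimized the constants.

## 4 Theory

We first bound the error of one iteration, then apply the bound to the STAR estimator, and finally study optimality. Conditions 1–3 are assumed throughout.

### 4.1 A global contraction property

Let $\lambda=\log(ep)$. If $p_k\le Ks_k$ for all $k$, screening keeps every index, and we set $\lambda=0$ instead. With $S_\gamma=\prod_{k\in\gamma}s_k$, define

$$
D=R\sqrt S+R\max_{\gamma\in\pi}S_\gamma+\prod_{\gamma\in\pi}\min(R,S_\gamma),\qquad V=dD+S(\sqrt{d\lambda}+\lambda).
$$

We take $\pi$ to minimize $D$. Two choices give explicit bounds.

- If $s^2\ge S$, separating the largest mode from the others gives $Rs\le D\le3Rs$.
- In general, let $k$ be the first index with $s_1\cdots s_k\ge\sqrt S$. Use as groups the modes before $k$, the mode $k$, and the modes after $k$. This gives $D\le2R\max(\sqrt S,s)+R^3$.

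**Theorem 1 (Contraction Property).** Let $F^*\in\mathcal F_d$. Let $G^+$ result from one iteration of Algorithm 1, started at any fixed $G\in\mathcal C$, with batches of $N\le n$ pairs. If $N\ge C\ell^{2+1/\nu}(V+d\lambda)$ for a large enough $C$, then

$$
\mathbb E\|G^+-B\|^2\le\rho\|G-B\|^2+C\big(Sd^{-2\kappa}+V/N\big).
$$

The theorem places no restriction on $\|G-B\|$. It needs no incoherence, spectral gap or minimum signal.

### 4.2 Application to the STAR estimator

Put $\mathcal E^{(t)}=\|G^{(t)}-B\|^2$.

**Theorem 2.** Let $F^*\in\mathcal F_d$, and suppose that for a large enough $C$,

$$
n\ge C\ell^{4+1/\nu}(V+d\lambda). \tag{8}
$$

Then for $1\le t\le T$,

$$
\mathbb E\,\mathcal E^{(t)}\le\underbrace{\rho^t\mathcal E^{(0)}}_{\text{optimization error}}+\underbrace{C\big(Sd^{-2\kappa}+(T-t+1)^2V/n\big)}_{\text{statistical error}} .
$$

The output satisfies

$$
\mathbb E\|\hat{\mathcal T}-\mathcal T^*\|_2^2+\mathbb E\|G^{(T)}-(F^*)^\circ\|^2\lesssim Sd^{-2\kappa}+V/n. \tag{9}
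$$

Consider the regime of Hao et al.: $S$ and $R$ are bounded, $\kappa>1/2$, $d\asymp n^{1/(2\kappa+1)}$, and $n\gtrsim(\log p)^{(2\kappa+1)/(2\kappa-1)}$. There $V+d\lambda\lesssim d+n/d$, so (8) holds for large $n$. Theorem 2 replaces their rate $n^{-2\kappa/(2\kappa+1)}\log(pd_n)$ by $n^{-2\kappa/(2\kappa+1)}+\log(ep)/n$.

**Corollary 3.** Let $F^*\in\mathcal F$. Put $d_1=(nS/D)^{1/(2\kappa+1)}$ and $d_2=(n^2/\lambda)^{1/(4\kappa+1)}$, with $d_2=\infty$ if $\lambda=0$. Take $d=\lceil\min(d_1,d_2)\rceil$ and assume (8). Then

$$
\mathbb E\|\hat{\mathcal T}-\mathcal T^*\|_2^2\lesssim\bar\psi:=S\Big(\frac D{nS}\Big)^{\frac{2\kappa}{2\kappa+1}}+S\Big(\frac{\sqrt\lambda}{n}\Big)^{\frac{4\kappa}{4\kappa+1}}+\frac{S\lambda}{n}.
$$

Moreover:

(a) If $n\ge\max(1,S/D)^{4\kappa+1}\lambda^{2\kappa+1}$, then $\bar\psi$ has the order of its first term. If also $s^2\ge S$, then $\bar\psi\lesssim\psi$.

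(b) If $S$ is bounded, then $\bar\psi\lesssim\psi$.

**Remark (Tuning).** The values $d,R,s_k$ need not be known. Run the iterations for every choice with $d,R,S\le n^2$, and select among the results by least squares on $\lfloor n/8\rfloor$ held-out pairs. The resulting estimator satisfies (9) for every choice that meets the hypotheses of Theorem 2. This is proved at the end of Section A4.

### 4.3 Optimality

**Theorem 4 (Minimax Rate).** Fix any design satisfying Condition 2, and let $\epsilon\sim N(0,\sigma^2)$ with $\sigma>0$. For all $n,p_k,s_k,R$,

$$
\min\Big\{1,\ \inf_{\hat{\mathcal T}}\ \sup_{\mu\in\mathbb R,\,F^*\in\mathcal F}\mathbb E\|\hat{\mathcal T}-\mathcal T^*\|_2^2\Big\}\asymp\min\{1,\psi\}.
$$

The same holds for $\mathcal F_d$ with $d=\lceil(nS/(Rs))^{1/(2\kappa+1)}\rceil$. The upper bound holds for any noise satisfying Condition 3.

Algorithm 1 is therefore minimax optimal whenever $\bar\psi\lesssim\psi$. For balanced tensors with $m\ge3$ and $R=1$, it has $D\asymp s^{m/2}$ in place of $s$. We now explain this gap.

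In *tensor PCA*, one observes $\beta U+Z$. Here $U=u_1\circ\cdots\circ u_m$ has independent uniform factors in $\{\pm1\}^s$, and $Z$ has independent standard normal entries. The tensor PCA conjecture asserts that no polynomial-time algorithm achieves $\mathbb E\|\hat U-U\|_F^2=o(s^m)$ when $\beta^2s^m\le s^{m/2-\varepsilon'}$ for a fixed $\varepsilon'>0$. For evidence, see Hopkins et al. (2015) and Zhang and Xia (2018).

**Proposition 5.** Fix $m\ge3$, $\kappa\ge1/2$, $c_1\in(0,1/m)$ and $\varepsilon>0$. Let $R=1$ and $s_k=p_k=\lfloor n^{c_1}\rfloor$, with independent uniform covariates and Gaussian noise. Suppose that an estimator can be computed and evaluated in polynomial time, and that its risk over $\mathcal F$ is at most

$$
n^{-\varepsilon}S(n\sqrt S)^{-2\kappa/(2\kappa+1)}.
$$

Then the tensor PCA conjecture is false.

Adding inactive covariates extends the proposition to any polynomially bounded $p_k\ge s_k$. We do not prove that the terms of $\bar\psi$ involving $\lambda$, or the dependence of $D$ on $R$ for balanced tensors, are necessary in polynomial time.

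## Appendix

### A1 Proof of Theorem 1

Put

$$
b=L_1\sqrt S\,d^{-\kappa},\qquad M=1+\ell^{1+1/(2\nu)}(\|G-B\|+b),\qquad \tau^2=M^2/N .
$$

The five gradient steps are independent and have a common mean $\theta$. Write $Y_i=\theta+Z_i$. We use two lemmas, proved in Section A6.

**Lemma 6.** Let $\mathcal U$ be a fixed finite subset of the unit ball of $\mathbb H$, and let $u\ge\log(e|\mathcal U|)$. Then

$$
\mathbb E\max_{U\in\mathcal U}\langle Z_i,U\rangle^2\le C\tau^2u\,(1+d\ell u/N).
$$

We apply this only with $u\lesssim\lambda+\max_\gamma S_\gamma$. By the hypothesis on $N$, the bound is then $C\tau^2u$.

**Lemma 7.** Let $\Theta,E_1,E_2,B_0$ be matrices of the same shape, with $\operatorname{rank}B_0\le R'$. Let $\Gamma$ be the symmetric part of $(\Theta+E_1)(\Theta+E_2)^\top$. Let $Q$ and $Q'$ project onto the row spaces of $\Theta$ and $E_2$, and put

$$
\xi=\|E_1Q\|_{\rm op}^2+\|E_2Q\|_{\rm op}^2+\|E_1Q'\|_{\rm op}\|E_2\|_{\rm op}.
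$$

(i) We have $\frac12\Theta\Theta^\top-\xi I\preceq\Gamma\preceq\frac32\Theta\Theta^\top+\xi I$.

(ii) If $P$ projects onto the leading $KR'$ eigenvectors of $\Gamma$, then
$$
R'\|(I-P)\Theta\|_{\rm op}^2\le\frac3{K-1}\|\Theta-B_0\|_F^2+4R'\xi .
$$

(iii) Every orthogonal projection $P$ satisfies
$$
\|P\Theta-B_0\|_F\le\|\Theta-B_0\|_F+\sqrt{R'}\,\|(I-P)\Theta\|_{\rm op}.
$$

Set $\delta=A^{-4}$. Our choice of $K$ gives $m\sqrt{3/(K-1)}\le\delta/4$.

**Step One: the mean.** Define $\Sigma$ on $\mathbb H$ by $\langle\Sigma H,H'\rangle=\mathbb EW_HW_{H'}$. By (5), the spectrum of $A^{-2}\Sigma$ lies in $[\delta,1]$. By (7),

$$
\theta-B=(I-A^{-2}\Sigma)(G-B)+\zeta,\qquad \langle\zeta,H\rangle=A^{-2}\mathbb EW_{F^*-\bar F}W_H .
$$

Cauchy–Schwarz and (5) give $\|\zeta\|\le b$. Thus $\Delta=\theta-B$ satisfies

$$
\|\Delta\|\le(1-\delta)\|G-B\|+b. \tag{A1}
$$

**Step Two: screening.** Let $\theta_J$ be the restriction of $\theta$ to $J$. We claim that

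$$
\big(\mathbb E\|\theta_J-B\|^2\big)^{1/2}\le(1+\delta/4)\|\Delta\|+C\tau\sqrt V. \tag{A2}
$$

If $\lambda=0$, then $J=\mathcal I$ and the claim is immediate. Otherwise, regard $\theta_j,Z_{1,j},Z_{2,j}$ as row vectors in an orthonormal basis of $\mathbb V$. Apply Lemma 7(i) for each $j$, and let $\xi$ be the largest resulting error term. Then

$$
\tfrac12\|\theta_j\|^2-\xi\le e_j\le\tfrac32\|\theta_j\|^2+\xi\qquad(j\in\mathcal I).
$$

To bound $\xi$, split the basis into $O(1+d/\lambda)$ blocks of size at most $\lceil\lambda\rceil$. The unit sphere of each block has a $1/2$-net of size at most $5^{\lceil\lambda\rceil}$. Apply Lemma 6 to each block, over all $j$ at once, and sum over the blocks. This gives $\mathbb E\max_j\|Z_{2,j}\|^2\lesssim\tau^2(d+\lambda)$.

Each remaining norm in $\xi$ is an inner product with one unit vector per entry. That vector is deterministic or independent of the noise it multiplies. So the squared maximum of each such norm has expectation $O(\tau^2\lambda)$. By Cauchy–Schwarz,

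$$
\mathbb E\xi\lesssim\tau^2(\sqrt{d\lambda}+\lambda).
$$

Suppose $i\in\mathcal S_k\setminus J_k$. Then $J_k$ contains at least $(K-1)s_k$ indices outside $\mathcal S_k$, each scoring at least as high as $i$. On their slices, $\theta=\Delta$. Averaging over these indices gives

$$
\operatorname{score}(i)\le\frac{3\|\Delta\|^2}{2(K-1)s_k}+\frac{\xi S}{s_k}.
$$

On the other hand,

$$
\sum_{j\in\mathcal S,\ j_k=i}\|\theta_j\|^2\le2\operatorname{score}(i)+\frac{2\xi S}{s_k}.
$$

Summing over $i$ and $k$ yields $\|\theta_{\mathcal S\setminus J}\|^2\le3m\|\Delta\|^2/(K-1)+4mS\xi$. Since $\theta_J-B=\Delta_{J\cup\mathcal S}-\theta_{\mathcal S\setminus J}$, the claim (A2) follows.

**Step Three: subspaces.** Condition on $J$, and fix $a$ and $\gamma$. Let $\Theta,E_1,E_2$ be the $\gamma$-unfoldings of $\theta[a],Z_3[a],Z_4[a]$, restricted to $J$. They have $n_1\lesssim S_\gamma$ rows and $n_2$ columns, where $n_1n_2\lesssim S$.

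Let $Q$ be any projection of rank at most $n_1$ that is independent of $E_i$. Take $1/4$-nets, each of size at most $9^{n_1}$, of the unit spheres of $\mathbb R^{n_1}$ and of the range of $Q$. A pair $(v,v')$ from these nets defines the unit vector $vv'^\top\varphi_a$ of $\mathbb H$. Lemma 6 therefore gives $\mathbb E\|E_iQ\|_{\rm op}^2\lesssim\tau^2n_1$.

Next, split the columns of $E_2$ into $\lceil n_2/n_1\rceil$ blocks of width at most $n_1$. Adding their squared norms gives $\mathbb E\|E_2\|_{\rm op}^2\lesssim\tau^2(n_1+n_2)$. The error term of Lemma 7 thus satisfies

$$
\mathbb E\xi_{a\gamma}\lesssim\tau^2(S_\gamma+\sqrt S).
$$

Pad all tensors with zeros outside $J$. Apply the projections $P_{a\gamma}$ one at a time, using Lemma 7(iii) with the unfolding of $B[a]$. Projections for other groups multiply the $\gamma$-unfolding on the right, so they cannot increase $\|(I-P_{a\gamma})\Theta\|_{\rm op}$. Bounding this norm by Lemma 7(ii), we get

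$$
\|\Pi_a\theta[a]-B[a]\|_F\le(1+\delta/4)\|\theta_J[a]-B[a]\|_F+2\sum_\gamma\sqrt{R'\xi_{a\gamma}}. \tag{A3}
$$

**Step Four: the update.** The orthogonal projection $\Pi_a$ is independent of $Z_5$ and has rank at most $C\prod_\gamma\min(R,S_\gamma)$. Apply Lemma 6 to each vector of an orthonormal basis of its range. This gives

$$
\mathbb E\|\Pi_aZ_5[a]\|_F^2\lesssim\tau^2\prod_\gamma\min(R,S_\gamma).
$$

Since $B\in\mathcal C$ and $\mathcal C$ is closed and convex, (6) implies

$$
\|G^+-B\|^2\le\sum_aw_a\|\Pi_aY_5[a]-B[a]\|_F^2 .
$$

Combine these bounds with (A1)–(A3) by Minkowski's inequality, using $\sum_aw_a\lesssim d$:

$$
\big(\mathbb E\|G^+-B\|^2\big)^{1/2}\le(1+\delta/4)^2\big[(1-\delta)\|G-B\|+b\big]+CM\sqrt{V/N}.
$$

We have $(1+\delta/4)^2(1-\delta)\le1-\delta/2$. The hypothesis on $N$ ensures $C\ell^{1+1/(2\nu)}\sqrt{V/N}\le\delta/4$. The right side is therefore at most

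$$
\rho\|G-B\|+3b+C\sqrt{V/N}.
$$

Squaring and using $(\rho x+y)^2\le\rho x^2+y^2/(1-\rho)$ completes the proof. ∎

### A2 Proof of Theorem 2

Since $T\asymp\ell$, condition (8) makes every $N_t$ large enough for Theorem 1. The batches are fresh, so the theorem applies conditionally on the past. Iterating it gives the first claim, because

$$
\sum_{t'\le t}\rho^{t-t'}(T-t'+1)^2\le(T-t+1)^2\sum_{i\ge0}\rho^i(1+i)^2 .
$$

Next, $\mathcal E^{(0)}\lesssim S\le D^2\le n^2$ and $\rho^T\le n^{-3}$. Together with $\|B-(F^*)^\circ\|\le b$, this bounds the second term in (9).

Finally, fix $G$ and estimate the intercept from $n'$ independent observations. With $v^2=\operatorname{Var}\mathcal T_{G-F^*}$,

$$
\mathbb E\|\hat\mu+\mathcal T_G-\mathcal T^*\|_2^2=v^2+\frac{v^2+\mathbb E\epsilon^2}{n'}. \tag{A4}
$$

Now (5) bounds the first term in (9). ∎

### A3 Proof of Corollary 3

Condition (8) implies $d_1,d_2\ge1$. By definition,

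$$
Sd_1^{-2\kappa}=d_1D/n,\qquad Sd_2^{-2\kappa}=S\sqrt{d_2\lambda}/n\quad(\text{if }\lambda>0).
$$

These are the first two terms of $\bar\psi$, so (9) gives the risk bound. Write $V(x)$ for $V$ with $d=x$. The same identities and monotonicity show that

$$
\bar\psi\le2\big(Sx^{-2\kappa}+V(x)/n\big)\qquad\text{for all }x>0 .
$$

For (a), put $\chi=S/D$. The hypothesis gives $d_1\ge\max(\chi,\chi^2)\lambda$, so $V(d_1)\le3d_1D$. Take $x=d_1$, and recall that $D\le3Rs$ when $s^2\ge S$.

For (b), take $x=n^{1/(2\kappa+1)}$. Then $V(x)\lesssim x+\lambda$, and $\lambda\le\sum_ks_k\log(ep_k/s_k)$. ∎

### A4 Proof of Theorem 4

Put $d=\lceil(nS/(Rs))^{1/(2\kappa+1)}\rceil$, $\Lambda_k=s_k\log(ep_k/s_k)$ and $\Lambda=\sum_k\Lambda_k$. Then

$$
Sd^{-2\kappa}\asymp dRs/n,\qquad \psi\asymp(dRs+\Lambda)/n .
$$

We use two more lemmas, also proved in Section A6.

**Lemma 8.** Let $\mathcal M$ be the image in a Euclidean space of a polynomial map of degree at most $m+1$ in $q$ variables. An $\eta$-separated subset of $\mathcal M$ lying in a ball of radius $t\ge\eta$ has at most $(Ct/\eta)^{Cq}$ points.

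**Lemma 9.** Let $\mathcal N$ be a fixed finite set of families whose components are bounded by a constant. Put $v_G^2=\operatorname{Var}\mathcal T_{G-F^*}$. If $\hat G$ minimizes $\sum_{i\le N}(z_i-W_{G,i})^2$ over $\mathcal N$, then

$$
\mathbb Ev_{\hat G}^2\lesssim\min_{G\in\mathcal N}v_G^2+\frac{\log(e|\mathcal N|)}N+|\mathcal N|e^{-cN}\max_{G\in\mathcal N}v_G^2 .
$$

**Step One: entropy.** Put $\eta=\sqrt S\,d^{-\kappa}$ and fix the box $\mathcal S$. Let $\mathcal M$ be the set of tensor-valued polynomials of the form (4) supported on $\mathcal S$. It is the image of a polynomial map of degree $m+1$ in $O(Rs)$ variables.

Equip these polynomials with the Euclidean norms $\|P\|_h^2=d\int_{I_h}\|P(x)\|_F^2\,dx$. On polynomials of degree at most $r$, the norms for adjacent intervals are equivalent, with a constant depending only on $r$. For each $h$, choose a maximal $\eta$-separated subset of $\mathcal M$ in $\|\cdot\|_h$.

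Given $F^*\in\mathcal F_d$, let $P_h$ be the polynomial that equals $\bar F$ on $I_h$. Round it to a point $\tilde P_h$ of the chosen subset within distance $\eta$. Compare $\tilde P_{h-1}$ and $\tilde P_h$ with the Taylor polynomial of $F^*$ at the common endpoint of their intervals. This gives $\|\tilde P_h-\tilde P_{h-1}\|_h\le C\eta$. Also, $\|\tilde P_1\|_1\le C\sqrt S$.

By Lemma 8, there are at most $(Cd^\kappa)^{CRs}$ choices of $\tilde P_1$. Given $\tilde P_{h-1}$, there are at most $e^{CRs}$ choices of $\tilde P_h$. There are at most $e^\Lambda$ boxes.

Two members of $\mathcal F_d$ with the same box and the same sequence $(\tilde P_h)$ are within $C\eta$ of each other. Choosing one member for each realized box and sequence gives a $C\eta$-net $\mathcal N\subset\mathcal F_d$ with

$$
\log|\mathcal N|\lesssim dRs+\Lambda\asymp n\psi .
$$

**Step Two: the upper bound.** We may assume that $\psi$ is below a small constant. Then $n$ is large and $S\le n^{2\kappa}$. Apply Lemma 9 to $\mathcal N$ with $N=\lfloor n/4\rfloor$. The first two terms are $O(\psi)$. The last is $O(Se^{-cN/2})=O(1/n)$. Estimating the intercept on the remaining observations and using (A4) gives risk $O(\psi)$.

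**Step Three: the nonparametric lower bound.** Fix a smooth $\omega$, compactly supported in $(0,1)$, with $\int\omega=0$ and $\int\omega^2=1$. Put $\omega_h(x)=\sqrt d\,\omega(dx-h+1)$.

For each hypothesis $F$ below, take $\mu=-\mathbb E\mathcal T_F$. By (5), the squared distance between two regression functions is then of order $\|F-F'\|^2$. The Kullback–Leibler divergence between the two samples is of order $n\|F-F'\|^2$.

Assume $s_1=s$. Round $s_2,\dots,s_m$ down to powers of two, obtaining a box of size $S'\asymp S/s$. Let $R_0\asymp R$ be the largest power of two not exceeding $\min(R,S')$. By repeated halving, split this box into $R_0$ boxes $\mathcal B_t$ of equal size. For sign vectors $\varsigma_{ht}\in\{\pm1\}^s$, define

$$
F_\varsigma(x)=\alpha\sum_{h=1}^d\omega_h(x)\sum_{t=1}^{R_0}\varsigma_{ht}\circ\mathbf 1_{\mathcal B_t},\qquad \alpha=c_0d^{-\kappa-1/2}.
$$

The bumps have disjoint supports, and each $\mathbf 1_{\mathcal B_t}$ has rank one. Hence $F_\varsigma\in\mathcal F$ for small $c_0$.

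There are $dsR_0$ signs. Each changed sign adds $4\alpha^2S'/R_0\asymp c_0^2/n$ to the squared distance. For small $c_0$, Assouad's lemma bounds the risk below by $c\,dRs/n$.

**Step Four: the selection lower bound.** Fix a mode $k$ and a large constant $C_2$. If $p_k\le C_2s_k$, then $\Lambda_k\lesssim dRs$, and Step Three suffices.

Otherwise, by Massart (2007, Lemma 4.10), there are at least $\max(4,e^{c\Lambda_k})$ subsets of $[p_k]$ of size $s_k$ whose pairwise symmetric differences have size at least $s_k/2$. Let $\mathcal S_k$ range over them, keep the other modes fixed, and set

$$
F(x)=\alpha'\omega(x)\mathbf 1_{\mathcal S},\qquad \alpha'^2=c_0^2\min(\Lambda_k/n,1)/S .
$$

These families belong to $\mathcal F$. Their pairwise squared distances are of order $\alpha'^2S$, and their divergences are at most $Cc_0^2\Lambda_k$. Fano's inequality gives risk at least $c\min(\Lambda_k/n,1)$. Taking the largest of the lower bounds proves the theorem. ∎

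*Proof of the tuning remark.* There are polynomially many candidates in $n$. Each lies in $\mathcal C$, so its components are bounded, and at most $Cn^2$ of them are nonzero. Condition (8) implies $d,R,S\le n^2$, so every admissible choice is among the candidates. Apply Lemma 9 conditionally on the candidates. Selection adds $O(\ell/n)$ to the risk. This is absorbed in (9), since $Sd^{-2\kappa}+V/n\ge n^{-2\kappa/(2\kappa+1)}$. ∎

### A5 Proof of Proposition 5

Choose $0<c_2<\min(1/4,\varepsilon/(2\kappa))$, and put $d=\lceil n^{c_2}(n\sqrt S)^{1/(2\kappa+1)}\rceil$. Then $d,S\le n$. Use $\omega_h$ and $\alpha=c_0d^{-\kappa-1/2}$ as in Section A4. Put $t_0=\sigma/(\sqrt n\,\ell^2)$ and $\beta=\alpha/t_0$. Then

$$
\beta^2S\lesssim\ell^4n^{-(2\kappa+1)c_2}\sqrt S ,
$$

which lies in the conjectured hard range.

Rescale the tensor PCA input to $Y=\alpha U+t_0Z$. Draw $H$ uniformly from $[d]$. Write $U_H=U$, and draw independent $U_h$ from the same prior for $h\ne H$. Draw uniform covariates $X_1,\dots,X_n$, and let $\Phi_h\in\mathbb R^{n\times S}$ have entries $\omega_h(X_{ij})$.

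The entries of $\Phi_H$ are independent given $H$, centered, of variance one, and bounded by $C\sqrt n$. By the matrix Bernstein inequality, $\|\Phi_H\|_{\rm op}\le\sqrt n\,\ell^2$ with probability at least $1-2ne^{-c\ell^2}$. Off this event, output zero. On it, generate

$$
y=\Phi_H\operatorname{vec}Y+\alpha\sum_{h\ne H}\Phi_h\operatorname{vec}U_h+N\big(0,\ \sigma^2I-t_0^2\Phi_H\Phi_H^\top\big).
$$

Given the covariates, $H$ and the $U_h$, this has exactly the law of (1) with $\mu=0$ and $F^*=\alpha\sum_h\omega_hU_h\in\mathcal F$. The construction thus agrees, with probability $1-o(1)$, with an ideal experiment in which $H$ is independent of the data and of $(U_h)_h$.

Run the estimator and clip it to $[-LS,LS]$, which does not increase its risk. Define

$$
\hat U_{h,j}=\alpha^{-1}\mathbb E_X[\hat{\mathcal T}(X)\omega_h(X_j)].
$$

The functions $\omega_h(X_j)$ are orthonormal. In the ideal experiment, Bessel's inequality therefore gives

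$$
\mathbb E\|\hat U_H-U\|_F^2\le\frac{\mathbb E\|\hat{\mathcal T}-\mathcal T^*\|_2^2}{d\alpha^2}\lesssim n^{2\kappa c_2-\varepsilon}S=o(S).
$$

Polynomially many Monte Carlo draws compute every entry of $\hat U_H$ with mean squared error $o(1)$. Finally, clip these entries to $[-1,1]$. The exceptional event then contributes only $o(S)$. ∎

### A6 Proofs of Lemmas 6–9

We first record a moment bound. Suppose $\|H\|\le v$ and $\max_j\|h_j\|_\infty\le v'$. Then, for $x\ge0$ and integers $k\ge2$,

$$
\mathbb P(|W_H|>x)\le Ce^{-cx/(v+v')},\qquad \mathbb E|W_H|^k\le Ck!\,v^2\big(C(v+v')\big)^{k-2}. \tag{A5}
$$

To see this, note that a centered variable $\xi$ with $|\xi|\le1$ satisfies $\mathbb Ee^\xi\le e^{\mathbb E\xi^2}$. Condition 2 then gives $\mathbb Ee^{\pm tW_H}\le e^{Ct^2v^2}$ at $t=c/(v+v')$. The tail bound follows from Markov's inequality. The moment bound follows from $|x|^k/k!\le2(\cosh x-1)$.

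**Proof of Lemma 6.** Let $g$ be a component of $B-G$. We first show that

$$
\|g\|_\infty\lesssim\eta^\nu+\eta^{-1/2}\|g\|\qquad(0<\eta\le1).
$$

For $\eta\le1/d$, this follows from $\|g\|_\infty\lesssim\sqrt d\,\|g\|$. For $\eta>1/d$, the definition of $\mathcal C$ gives $|g(x)-g(x')|\lesssim\eta^\nu$ whenever $|x-x'|\le\eta$. Averaging over an interval of length $\eta$ that contains $x$ proves the bound.

Take $\eta=\ell^{-1/\nu}$. Then $H=(F^*-\bar F)+(B-G)$ satisfies the hypotheses of (A5) with $v+v'\lesssim M/\ell$. The residual in (7) is $z-W_G=W_H+\tilde\epsilon$. Split it as $\varrho_1+\varrho_2$, where

$$
\varrho_1=W_H\mathbf 1\{|W_H|\le C_1M\}+\tilde\epsilon\,\mathbf 1\{|\tilde\epsilon|\le C_1\sqrt\ell\}.
$$

For large $C_1$, (A5) and Condition 3 give $(\mathbb E\varrho_2^4)^{1/4}\lesssim M/n$.

For $U\in\mathcal U$, (A5) applies with $v=1$ and $v'\lesssim\sqrt d$. Since $\tilde\epsilon$ is independent of $W_U$,

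$$
\mathbb E|\varrho_1W_U|^k\le Ck!\,M^2\big(CM\sqrt{d\ell}\big)^{k-2}\qquad(k\ge2).
$$

Apply Bernstein's inequality to the centered averages of $\varrho_1W_U$, take a union bound over $\mathcal U$, and integrate the tail. Their squared maximum has expectation at most $CM^2(u/N+d\ell u^2/N^2)$.

For the centered averages of $\varrho_2W_U$, Jensen's inequality and Cauchy–Schwarz bound the corresponding expectation by

$$
4(\mathbb E\varrho_2^4)^{1/2}\big(\mathbb E\max_UW_U^4\big)^{1/2}\lesssim M^2du^2/n^2 .
$$

The last step uses the tail bound in (A5). Adding the two parts and using $N\le n$ proves the lemma. ∎

**Proof of Lemma 7.** For a unit vector $v$,

$$
|v^\top E_i\Theta^\top v|\le\tfrac14\|\Theta^\top v\|^2+\|E_iQ\|_{\rm op}^2,\qquad |v^\top E_1E_2^\top v|\le\|E_1Q'\|_{\rm op}\|E_2\|_{\rm op}.
$$

This proves (i).

Part (ii) is trivial if $P=I$. Otherwise, let $v$ be a unit vector with $Pv=0$. Using (i) twice,

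$$
\|\Theta^\top v\|^2\le2\lambda_{KR'+1}(\Gamma)+2\xi\le3\sigma_{KR'+1}^2(\Theta)+4\xi .
$$

By the Eckart–Young theorem, $(K-1)R'\sigma_{KR'+1}^2(\Theta)\le\|\Theta-B_0\|_F^2$. This proves (ii).

For (iii), put $E=P\Theta-B_0$. Then

$$
\|E\|_F^2=\langle E,\Theta-B_0\rangle-\langle(I-P)E,(I-P)\Theta\rangle .
$$

The matrix $(I-P)E=-(I-P)B_0$ has rank at most $R'$, so its nuclear norm is at most $\sqrt{R'}\|E\|_F$. Bound the two inner products and divide by $\|E\|_F$. ∎

**Proof of Lemma 8.** After translating and rescaling, we may take the ball to be the unit ball. Associate with $x\in\mathcal M$ the halfspace $\{(g,g_0):\langle g,x\rangle>g_0\}$.

By Warren's (1968) bound, $N\ge q$ polynomials of degree at most $m+1$ in $q$ variables have at most $(CN/q)^q$ sign patterns. These halfspaces therefore have VC dimension $O(q)$.

Under the standard Gaussian measure, the halfspaces of $x$ and $x'$ have symmetric difference of measure $\angle((x,-1),(x',-1))/\pi$. For $x,x'$ in the unit ball, this is at least $\|x-x'\|/(2\pi)$.

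By Haussler (1995), a class of VC dimension $v$ contains at most $e(v+1)(2e/\varepsilon)^v$ sets whose pairwise symmetric differences have measure at least $\varepsilon$. The lemma follows. ∎

**Proof of Lemma 9.** Write $\|H\|_N^2=N^{-1}\sum_iW_{H,i}^2$, and let $G_0$ minimize $v_G$ over $\mathcal N$. Comparing the least squares criterion at $\hat G$ and $G_0$ gives

$$
\|\hat G-F^*\|_N\le\|G_0-F^*\|_N+2\zeta,\qquad \zeta=\max_{G\in\mathcal N}\frac{|N^{-1}\sum_i\tilde\epsilon_iW_{G-G_0,i}|}{\|G-G_0\|_N},
$$

with the convention $0/0=0$. Given the covariates, $\zeta$ is a maximum of absolute values of sub-Gaussian variables with variance proxy $\sigma^2/N$. Hence $\mathbb E\zeta^2\lesssim\log(e|\mathcal N|)/N$.

By (5) and (A5), $\mathbb EW_{G-F^*}^4\lesssim v_G^2(1+v_G^2)$. The average of $N$ independent copies of a nonnegative variable $\xi$ falls below $\mathbb E\xi/2$ with probability at most $\exp\{-N(\mathbb E\xi)^2/(8\mathbb E\xi^2)\}$ (Maurer, 2003). Therefore

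$$
\mathbb P\big(\|G-F^*\|_N^2<v_G^2/2\big)\le e^{-cN\min(v_G^2,1)}.
$$

For any $u>0$, it follows that

$$
\mathbb Ev_{\hat G}^2\le2\,\mathbb E\|\hat G-F^*\|_N^2+u+\sum_{G:\,v_G^2>u}v_G^2e^{-cN\min(v_G^2,1)} .
$$

Take $u=C\log(e|\mathcal N|)/N$ with $C$ large. The terms with $v_G\le1$ then sum to $O(1/N)$. The others sum to at most $|\mathcal N|e^{-cN}\max_Gv_G^2$. ∎
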